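# A hybrid algorithm without projections for two quasi-nonexpansive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, He and Cho proved that a hybrid projection algorithm converges in norm to the nearest common fixed point of two nonexpansive mappings in a Hilbert space. We keep their evaluation step and replace the projection by averaging and membership tests. The new algorithm applies to two fixed-point closed (for instance, continuous) quasi-nonexpansive self-mappings of a closed convex set that have a common fixed point. It converges in norm in every uniformly convex Banach space with a uniformly Gâteaux differentiable norm, in particular in $L^p$ for $1<p<\infty$. The limit is the image of the initial point under the sunny nonexpansive retraction onto the common fixed point set, which in a Hilbert space is the nearest common fixed point. We assume no compactness, demiclosedness, Opial condition or weak continuity of the duality mapping, but the memory of the algorithm grows. Two examples show that the relaxed Halpern iteration can fail in this setting and that the convexity assumption on the norm cannot simply be omitted.

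**MSC:** 47H09; 47J25; 46B20

**Keywords:** quasi-nonexpansive mapping; hybrid algorithm; sunny nonexpansive retraction; uniformly convex space; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $X$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T:C\to C$. The mapping $T$ is called *quasi-nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and

$$\|Tx-p\|\le\|x-p\|$$

for all $x\in C$ and $p\in\operatorname{Fix}(T)$. It is *fixed-point closed* if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$. Every continuous mapping is fixed-point closed, and a nonexpansive mapping with a fixed point has both properties. For two mappings $T,S:C\to C$ we put $F=\operatorname{Fix}(T)\cap\operatorname{Fix}(S)$.

Hybrid algorithms obtain norm convergence by projecting the initial point onto outer approximations of $F$. They go back to Haugazeau [1] and were developed in [2–4]. For two mappings in a Hilbert space, Dong, He and Cho [5] proposed the scheme

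$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
z_n=\beta_n[\gamma_ny_n+(1-\gamma_n)x_n]+(1-\beta_n)Sy_n,\\
C_n=\{z\in C:\sigma\|z_n-z\|^2+(1-\sigma)\|y_n-z\|^2\le\|x_n-z\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}\tag{1}
$$

where $x_0\in C$ and $P$ is the metric projection. Their Theorem 4.1 gives $x_n\to P_Fx_0$ when $T,S$ are nonexpansive, $F\neq\emptyset$, $\sigma\in(0,1)$, $\gamma_n\in[0,1]$ and $\alpha_n,\beta_n\in[0,1-\delta]$ for some $\delta>0$.

Our aim is to reach this conclusion for quasi-nonexpansive mappings in Banach spaces. There the sets $C_n$ need not be convex, so the recursion has to change. The new construction has two parts. The first keeps $y_n$ and $z_n$, and averages the result with a stored iterate whenever it has moved too far from that iterate. We assume that

$$\sigma\in(0,1),\qquad \alpha_n,\beta_n,\gamma_n\in[0,1],\qquad \liminf_{n\to\infty}\alpha_n<1,\qquad \liminf_{n\to\infty}\beta_n<1,\tag{2}$$

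and we put $m_j=1/(j(j+1))$ for $j\ge1$.

**Algorithm 1** Given $w\in C$, set $v_0=w$ and $c_{0,j}=w$ for all $j\ge1$. For $n\ge0$, compute

$$
\begin{cases}
y_n=\alpha_nv_n+(1-\alpha_n)Tv_n,\\
z_n=\beta_n[\gamma_ny_n+(1-\gamma_n)v_n]+(1-\beta_n)Sy_n,\\
s_n=\sigma z_n+(1-\sigma)y_n,\\
j_n=\min\{j\ge1:\|s_n-c_{n,j}\|>2^{-j}\},\\
v_{n+1}=(s_n+m_{j_n}c_{n,j_n})/(1+m_{j_n}),\\
c_{n+1,j_n}=v_{n+1},\qquad c_{n+1,j}=c_{n,j}\quad(j\ne j_n).
\end{cases}\tag{3}
$$

If the set defining $j_n$ is empty, put $j_n=\infty$ and $v_{n+1}=s_n$, and leave all stored points unchanged.

At most $n$ of the points $c_{n,j}$ differ from $w$, so each iteration is a finite computation.

The second part selects the limit. It links runs of Algorithm 1 by steps towards $x_0$, and it uses outer approximations of $F$ only as tests. Fix sequences $\{t_i\}_{i\ge1}$ and $\{\varepsilon_i\}_{i\ge1}$ with

$$t_i\in(0,1],\qquad t_i\to0,\qquad \sum_i t_i=\infty,\qquad 0<\varepsilon_{i+1}\le\varepsilon_i,\qquad\varepsilon_i\to0.\tag{4}$$

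**Algorithm 2** Choose $x_0\in C$ and put $u_0=x_0$. The algorithm maintains a finite list of *levels*. To *open* level $i\geq1$ means to start a new run of Algorithm 1 at

$$w_i=t_ix_0+(1-t_i)u_{i-1}$$

and to set $u_i=w_i$. We call $u_i$ the *marked point* of the level. The *test set* of level $i$ is

$$D_i=\{u\in C:\|u_l-u\|\le\|w_l-u\|+\varepsilon_i\ \text{ for } 1\le l<i\}.\tag{5}$$

Begin by opening level 1. At step $n\ge1$, with levels $1,\dots,k$ in the list, proceed as follows.

1. Advance each of the $k$ runs by one iteration, and let $v^{(i)}$ be the latest iterate of run $i$. Level $i$ *passes* if $u_i\in D_i$ and $\|v^{(i)}-u_i\|\le\varepsilon_i$. Otherwise it *fails*.
2. If all levels pass, put $x_n=u_k$ and open level $k+1$.
3. Otherwise, let $i$ be the first level that fails. Put $x_n=u_{i-1}$, replace $u_i$ by $v^{(i)}$, and delete all levels above $i$. The run of level $i$ is kept.

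Our main result, Theorem 4.2, concerns fixed-point closed quasi-nonexpansive mappings with $F\ne\emptyset$ in a uniformly convex space with a uniformly Gâteaux differentiable norm. It states that there is a sunny nonexpansive retraction $Q_F$ of $C$ onto $F$ and that $x_n\to Q_Fx_0$. In a Hilbert space, $Q_F=P_F$.

## 2 Relation to the previous work

The conclusion of [5] is already available if one relaxes either the assumption on the mappings or the assumption on the space. We recall the two algorithms concerned, for a single mapping.

In a Hilbert space, the shrinking projection method of Takahashi, Takeuchi and Kubota [6] has the following basic form, with $C_0=C$.

**Algorithm 3**

$$C_{n+1}=\{z\in C_n:\|Tx_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.$$

Bauschke, Chen and Wang [7] proved convergence of this type of method to the nearest fixed point for fixed-point closed quasi-nonexpansive mappings. The argument depends on the cuts being half-spaces. The Banach space hybrid methods in [8, 9] recover convex cuts by measuring distance with $\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, where $J$ is the duality mapping. They therefore concern relatively nonexpansive mappings, which form a different class outside Hilbert spaces.

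For mappings that are nonexpansive in norm, the standard method is that of Halpern [10], written here with relaxation.

**Algorithm 4**

$$h_0\in C,\qquad h_n=t_nx_0+(1-t_n)\frac{h_{n-1}+Th_{n-1}}2.$$

Suppose that $X$ is uniformly convex with a uniformly Gâteaux differentiable norm and that $T$ is nonexpansive with a fixed point. For suitable $t_n$, the results of Reich [11], Takahashi and Ueda [12] and Shioji and Takahashi [13] give convergence to $Q_{\operatorname{Fix}(T)}x_0$. Their proofs compare values of $T$ at two points that are not fixed, which quasi-nonexpansiveness does not allow.

Maingé [14] treated quasi-nonexpansive mappings in Hilbert spaces when $I-T$ is demiclosed at zero. The norm convergence theorems known to us for general quasi-nonexpansive mappings in Banach spaces need a further hypothesis. Examples are compactness, the error bound of Senter and Dotson [15], or demiclosedness together with a weakly continuous duality mapping. The last condition excludes $L^p[0,1]$ for $p\ne2$ [16]. Example 5.1 shows that Algorithm 4 does fail in $L^4[0,1]$. Theorem 4.2 relaxes both assumptions of [5] at once and needs none of these hypotheses.

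Several ingredients of our proofs are borrowed. The points $y_n,z_n$ and the weight $\sigma$ come from [5], the sets (5) are relaxed forms of the cuts in [4, 6], and the anchor step is Halpern's. Minimizing a mean of squared distances is the technique of [11, 12]. The description of sunny nonexpansive retractions by a variational inequality is classical [17]. The relation $\preceq$ used below, and its connection with contractive projections, belong to the theory of minimal points of Beauzamy and Maurey [18]. Deleting later levels when an earlier one changes follows the finite injury method of computability theory [19].

An iteration of (1) needs a projection onto $C_n\cap Q_n$, for which [5] gives a formula when $C$ is the whole space. Algorithms 1 and 2 use only values of the mappings, convex combinations and norms, whatever the set $C$ is. In return, their memory is not bounded, and step $n$ of Algorithm 2 may use up to $n$ values of each mapping. We do not claim that Algorithm 2 is faster than (1) where both apply.

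## 3 Preliminaries

The following symbols are used below:

- $\to$ and $\rightharpoonup$ denote norm and weak convergence, and $d(x,F)=\inf_{p\in F}\|x-p\|$;
- $Jx=\{f\in X^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}$ is the duality mapping;
- $y\preceq x$ means that $\|y-p\|\le\|x-p\|$ for every $p\in F$.

The relation $\preceq$ is reflexive and transitive. If $F\neq\emptyset$, each set $\{y\in C:y\preceq x\}$ is closed, convex and bounded.

The norm is *uniformly Gâteaux differentiable* if, for each unit vector $y$, the limit of $(\|x+ty\|-\|x\|)/t$ as $t\to0$ exists uniformly over unit vectors $x$. A retraction $Q:C\to F$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $x\in C$, $t\ge0$ and $Qx+t(x-Qx)\in C$.

**Lemma 3.1** (Xu [20, Theorem 2]) *Let $X$ be uniformly convex and $R>0$. There is a continuous, strictly increasing, convex function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

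$$\|\lambda a+(1-\lambda)b\|^2\le\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)g(\|a-b\|)$$

*whenever $\|a\|,\|b\|\le R$ and $\lambda\in[0,1]$.*

**Lemma 3.2** (see [21]) *Let the norm of $X$ be uniformly Gâteaux differentiable. Then $J$ is single-valued and odd, and:*

(i) *$\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$ for all $a,b\in X$;*

(ii) *for each $b\in X$, the function $x\mapsto\langle b,Jx\rangle$ is uniformly continuous on bounded sets.*

In particular, let $w=tx_0+(1-t)u$ with $t\in[0,1]$, and let $u'\preceq w$. Taking $a=(1-t)(u-p)$ and $b=t(x_0-p)$ in (i) gives

$$\|u'-p\|^2\le(1-t)\|u-p\|^2+2t\langle x_0-p,J(w-p)\rangle\qquad(p\in F).\tag{6}$$

**Lemma 3.3** (Xu [22]) *Let $a_i\ge0$ and $a_i\le(1-t_i)a_{i-1}+t_ib_i$, where $t_i\in[0,1]$, $\sum_i t_i=\infty$ and $\limsup_i b_i\le0$. Then $a_i\to0$.*

The next lemma involves no mappings. Its part (c) explains the role of the test sets.

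**Lemma 3.4** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm. Let $F$ be a nonempty subset of $C$ such that*

$$\text{for every }x\in C\text{ there is }p\in F\text{ with }p\preceq x.\tag{7}$$

(a) *For each $x_0\in C$ there is exactly one point $q=Q_Fx_0$ in $F$ satisfying*

$$\langle x_0-q,J(p-q)\rangle\le0\qquad(p\in F).\tag{8}$$

*The mapping $Q_F$ is a sunny nonexpansive retraction of $C$ onto $F$.*

(b) *Let $\{t_i\}$ be as in (4), let $u_0=x_0$, and suppose that $u_i\in C$ and*

$$w_i=t_ix_0+(1-t_i)u_{i-1},\qquad u_i\preceq w_i\quad(i\ge1),\qquad d(u_i,F)\to0.\tag{9}$$

*Then $u_i\to q$.*

(c) *In the situation of (b), let $\{a_n\}$ be a bounded sequence such that*

$$\limsup_{n\to\infty}\bigl(\|u_i-a_n\|-\|w_i-a_n\|\bigr)\le0\qquad\text{for each }i\ge1.\tag{10}$$

*Then $\limsup_n\langle x_0-q,J(a_n-q)\rangle\le0$.*

*Proof* Sequences satisfying (9) exist, since (7) allows us to choose $u_i\in F$ for $i\geq1$. Fix any sequences satisfying (9). By induction, $u_i,w_i\preceq x_0$, so they are bounded. Hence $w_i-u_{i-1}\to0$ and $d(w_i,F)\to0$.

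Take a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real sequence $\{\xi_i\}$, put

$$\mu(\xi_i)=\lim_{n\to\mathcal U}\frac{\sum_{i=1}^nt_i\xi_i}{\sum_{i=1}^nt_i}.$$

This is a positive linear functional. Since $\sum t_i=\infty$, it agrees with the limit on convergent sequences, and summation shows that

$$0\le\tau_i\le\tau_{i-1}+t_i\xi_i\ \text{ for all }i\geq1\quad\Longrightarrow\quad\mu(\xi_i)\ge0.\tag{11}$$

We first construct $q$. The function $\varphi(x)=\mu(\|w_i-x\|^2)$ is convex, continuous and coercive. By reflexivity it has a minimizer $c$ on $C$. Choose $q\in F$ with $q\preceq c$. Then

$$\|w_i-q\|\le\|w_i-c\|+2d(w_i,F),$$

so $q$ also minimizes $\varphi$ on $C$. For $\theta\in(0,1)$ and $q_\theta=q+\theta(x_0-q)\in C$, Lemma 3.2(i) gives

$$\|w_i-q_\theta\|^2\le\|w_i-q\|^2-2\theta\langle x_0-q,J(w_i-q_\theta)\rangle.$$

Apply $\mu$, use $\varphi(q)\le\varphi(q_\theta)$, divide by $\theta$ and let $\theta\to0$. By Lemma 3.2(ii),

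$$\mu\bigl(\langle x_0-q,J(w_i-q)\rangle\bigr)\le0.$$

On the other hand, (6) with $p=q$ and (11) give

$$\mu(\|u_{i-1}-q\|^2)\le2\mu\bigl(\langle x_0-q,J(w_i-q)\rangle\bigr).$$

As $w_i-u_{i-1}\to0$, we conclude that

$$\mu(\Delta_i)=0,\qquad\text{where }\Delta_i=\|u_{i-1}-q\|^2+\|w_i-q\|^2.\tag{12}$$

Next we prove (c) for this $q$. If it fails, we may pass to a subsequence and assume that $\langle x_0-q,J(q-a_n)\rangle\le-2\eta$ for all $n$ and some $\eta>0$. Put

$$\tau_i=\limsup_{n\to\infty}\|u_i-a_n\|^2,\qquad \xi_i=\sup_n\langle x_0-u_{i-1},J(w_i-a_n)\rangle.$$

The sequence $\{\xi_i\}$ is bounded. Since $w_i-a_n=(u_{i-1}-a_n)+t_i(x_0-u_{i-1})$, Lemma 3.2(i) and (10) yield

$$\tau_i\le\limsup_{n\to\infty}\|w_i-a_n\|^2\le\tau_{i-1}+2t_i\xi_i.$$

Thus $\mu(\xi_i)\ge0$ by (11). However,

$$\langle x_0-u_{i-1},J(w_i-a_n)\rangle\le\|q-u_{i-1}\|\,\|w_i-a_n\|+\langle x_0-q,J(w_i-a_n)\rangle.$$

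By Lemma 3.2(ii), there is therefore $\delta>0$ such that $\xi_i\le-\eta$ whenever $\Delta_i\le\delta$. Since $\{\xi_i\}$ is bounded, some constant $M$ satisfies $\xi_i\le-\eta+M\Delta_i$ for all $i$. Now (12) gives $\mu(\xi_i)\le-\eta$, a contradiction.

Every constant sequence $a_n=p\in F$ satisfies (10), so (8) holds. From (8), $d(w_i,F)\to0$ and Lemma 3.2(ii), we get $\limsup_i\langle x_0-q,J(w_i-q)\rangle\le0$. Then (6) and Lemma 3.3 show that $u_i\to q$.

Finally, suppose that $q,q'\in F$ satisfy (8) for $x_0,x_0'$, respectively. Adding the two inequalities with $p=q'$ and $p=q$ gives

$$\|q-q'\|^2\le\langle x_0-x_0',J(q-q')\rangle\le\|x_0-x_0'\|\,\|q-q'\|.$$

So $q$ is unique, it does not depend on the sequences chosen, and $Q_F$ is nonexpansive. If $x_0\in F$, then $q=x_0$ satisfies (8), so $Q_F$ is a retraction. It is sunny because (8) is preserved when $x_0$ is replaced by $q+t(x_0-q)$ with $t\ge0$. □

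In a Hilbert space $J$ is the identity, and (8) says that $Q_Fx_0=P_Fx_0$.

## 4 Main results

We begin with Algorithm 1, which needs no smoothness of the norm. We then prove the main theorem on Algorithm 2 and give its extensions.

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space. Let $T,S:C\to C$ be fixed-point closed and quasi-nonexpansive with $F\ne\emptyset$, and assume (2). For every $w\in C$, the sequence $\{v_n\}$ of Algorithm 1 satisfies $v_n\preceq w$ and converges in norm to a point $v^*\in F$ with $v^*\preceq w$.*

*Moreover, let $p\in F$, let $R>0$ satisfy $R\ge\|w-p\|$, and let $g$ be given by Lemma 3.1. If $j\geq1$, $k_1<l_1\le k_2<l_2\le\dots\le k_N<l_N$ and $\|v_{k_\nu}-v_{l_\nu}\|>2^{2-j}$ for all $\nu$, then*

$$N\le\frac{8j(j+1)R^2}{g(2^{-j})}.\tag{13}$$

*Proof* Quasi-nonexpansiveness and convexity give $y_n\preceq v_n$, then $Sy_n\preceq v_n$, and then $z_n,s_n\preceq v_n$. By induction, each of $v_n,y_n,z_n,s_n,c_{n,j}$ lies in $\{y\in C:y\preceq w\}$, and hence within distance $R$ of $p$. Define

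$$\Phi_n=\|v_n-p\|^2+\sum_{j\ge1}m_j\|c_{n,j}-p\|^2.$$

Since $\sum_jm_j=1$, we have $\Phi_0\le2R^2$. Put $e_n=0$ if $j_n=\infty$, and otherwise

$$e_n=\frac{m_{j_n}}{1+m_{j_n}}\,g(\|s_n-c_{n,j_n}\|).$$

Lemma 3.1 gives

$$\|s_n-p\|^2\le\|v_n-p\|^2-\sigma(1-\sigma)g(\|y_n-z_n\|)$$

and, when $j_n<\infty$,

$$(1+m_{j_n})\|v_{n+1}-p\|^2\le\|s_n-p\|^2+m_{j_n}\|c_{n,j_n}-p\|^2-e_n.$$

In both cases it follows that

$$\Phi_{n+1}\le\Phi_n-\sigma(1-\sigma)g(\|y_n-z_n\|)-e_n.\tag{14}$$

Consequently $\sum_ne_n\le2R^2$ and $y_n-z_n\to0$. Since $g$ is convex and $g(0)=0$, we also have

$$g(\|v_{n+1}-s_n\|)\le e_n,\tag{15}$$

so $v_{n+1}-s_n\to0$.

Fix $j\ge1$. Call an index $n\geq0$ *exceptional* if $j_n\le j$ or $\|v_{n+1}-s_n\|>2^{-j}$. By the definition of $j_n$ in the first case and by (15) in the second, such an index satisfies $e_n\ge\frac12m_jg(2^{-j})$. There are therefore at most $4j(j+1)R^2/g(2^{-j})$ exceptional indices.

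If $n$ is not exceptional, then $\|s_n-c_{n,j}\|\le2^{-j}$, and so

$$c_{n+1,j}=c_{n,j},\qquad\|v_{n+1}-c_{n+1,j}\|\le2^{1-j}.$$

Also $v_0=c_{0,j}$. Hence, if $k<l$ and $[k-1,l-1]$ contains no exceptional index, then

$$\|v_k-v_l\|\le2^{2-j}.$$

An integer belongs to at most two of the intervals $[k_\nu-1,l_\nu-1]$, which proves (13). The last estimate also holds for all sufficiently large $k<l$. As $j$ is arbitrary, $\{v_n\}$ is a Cauchy sequence.

Let $v^*\in C$ be its limit. Then $v^*\preceq w$, and $s_n,y_n,z_n$ all converge to $v^*$. By (3),

$$
\begin{aligned}
(1-\alpha_n)(Tv_n-v_n)&=y_n-v_n\to0,\\
(1-\beta_n)(Sy_n-v_n)&=z_n-v_n-\beta_n\gamma_n(y_n-v_n)\to0.
\end{aligned}
$$

By (2), $Tv_n\to v^*$ along one subsequence and $Sy_n\to v^*$ along another. Both mappings are fixed-point closed, so $v^*\in F$. □

The bound (13) does not depend on the mappings or on the parameters in (2). In a Hilbert space one may take $g(t)=t^2$. It then allows only $O(R^2\varepsilon^{-2}\log^2(1/\varepsilon))$ successive oscillations of size greater than $\varepsilon$, as $\varepsilon\to0$.

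**Theorem 4.2** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Let $T,S:C\to C$ be fixed-point closed and quasi-nonexpansive with $F\ne\emptyset$, and assume (2) and (4). Then (8) defines a sunny nonexpansive retraction $Q_F$ of $C$ onto $F$, and for every $x_0\in C$ the sequence $\{x_n\}$ of Algorithm 2 converges in norm to $Q_Fx_0$.*

*Proof* The space is reflexive, and Theorem 4.1 gives (7). So $Q_F$ exists by Lemma 3.4. Put $q=Q_Fx_0$.

Whenever a marked point changes, all higher levels are deleted. Together with Theorem 4.1, this shows that every level in the list satisfies

$$w_i=t_ix_0+(1-t_i)u_{i-1},\qquad u_i\preceq w_i\tag{16}$$

at all times. In particular, all these points lie in the bounded set $B=\{y\in C:y\preceq x_0\}$.

We claim that, for each $i$, there is a step after which level $i$ stays in the list and always passes. We argue by induction and assume this for all levels below $i$. Once those levels always pass, level $i$ is opened if it is absent, and it is never deleted again. From then on $w_i$ and $D_i$ are fixed, and the run of level $i$ advances at every step. By Theorem 4.1, this run converges to some $p_i\in F$. If $u\in C$ and $\|u-p_i\|\le\varepsilon_i/2$, then (16) gives, for $1\le l<i$,

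$$\|u_l-u\|\le\|u_l-p_i\|+\frac{\varepsilon_i}2\le\|w_l-p_i\|+\frac{\varepsilon_i}2\le\|w_l-u\|+\varepsilon_i.$$

So $u\in D_i$. Eventually all iterates of the run are within $\varepsilon_i/2$ of $p_i$. If level $i$ fails after that time, its new marked point belongs to $D_i$ and is within $\varepsilon_i$ of all later iterates. It therefore cannot fail again, and the claim follows.

Denote the final values at level $i$ by $\bar w_i$, $\bar u_i$ and $\bar D_i$, and put $\bar u_0=x_0$. Since the level eventually always passes, $\|\bar u_i-p_i\|\le\varepsilon_i$. Thus $\{\bar u_i\}$ and $\{\bar w_i\}$ satisfy (9), and $\bar u_i\to q$ by Lemma 3.4(b).

The point $x_n$ may come from a level that has not reached its final value, so a further argument is needed. Fix $\eta>0$. For all sufficiently large $L$,

$$\langle x_0-q,J(a-q)\rangle\le\eta\qquad(a\in\bar D_L\cap B).\tag{17}$$

Otherwise there would be $L_n\to\infty$ and points $a_n\in\bar D_{L_n}\cap B$ violating this inequality. By (5), they would satisfy (10) for $\{\bar u_i\}$ and $\{\bar w_i\}$, contrary to Lemma 3.4(c).

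Choose $L$ so large that (17) holds, that $\|\bar u_L-q\|^2\le4\eta$, and that

$$\bigl|\langle x_0-q,\,J(t_ix_0+(1-t_i)a-q)-J(a-q)\rangle\bigr|\le\eta\qquad(a\in B,\ i>L).\tag{18}$$

The last requirement can be met by Lemma 3.2(ii), because $t_i\to0$.

Take any step $n$ after levels $1,\dots,L$ have begun to pass permanently, and consider the list as it is tested at that step. Then $x_n=u_k$ for some $k\ge L$, and levels $1,\dots,k$ all pass. For $L<i\le k$ we have

$$u_{i-1}\in D_{i-1}\cap B\subset\bar D_L\cap B,$$

because $\varepsilon_{i-1}\le\varepsilon_L$ and the first $L$ levels have their final values. By (16)–(18), $\langle x_0-q,J(w_i-q)\rangle\le2\eta$. Hence (6) gives

$$\|u_i-q\|^2\le(1-t_i)\|u_{i-1}-q\|^2+4\eta t_i\qquad(L<i\le k).$$

Starting from $u_L=\bar u_L$, induction on $i$ yields $\|x_n-q\|^2\le4\eta$. Since $\eta$ is arbitrary, $x_n\to q$. □

Hilbert spaces and the spaces $L^p$, $1<p<\infty$, are uniformly convex and uniformly smooth. This gives the following special cases.

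**Corollary 4.1** *Let $C$ be a nonempty closed convex subset of a Hilbert space or of $L^p$, $1<p<\infty$. Let $T,S:C\to C$ be continuous and quasi-nonexpansive with $F\neq\emptyset$. Under (2) and (4), Algorithm 2 converges in norm to $Q_Fx_0$. In the Hilbert case the limit is $P_Fx_0$.*

All the spaces, mappings and parameters admitted in [5, Theorem 4.1] are covered, and the limit is the same. The extension to finite families in [5] also has a counterpart, in which the family may be countable and the order need not be cyclic.

**Corollary 4.2** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space. Let $\{T_k\}_{k\in I}$ be a finite or countable family of fixed-point closed quasi-nonexpansive self-mappings of $C$ with $F=\bigcap_k\operatorname{Fix}(T_k)\ne\emptyset$. Replace the first three lines of (3) by*

$$s_n=T_{k(n)}v_n,$$

*where $\{k(n)\}$ takes each value in $I$ infinitely often. Then Algorithm 1 converges in norm to a point of $F$. If the norm is also uniformly Gâteaux differentiable and (4) holds, then Algorithm 2 converges in norm to $Q_Fx_0$.*

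*Proof* We still have $s_n\preceq v_n$, so $v_n\preceq w$, (15) holds, and (14) holds without the term containing $y_n-z_n$. As before, $v_n$ and $s_n$ converge to a common limit $v^*\preceq w$. For each $k\in I$, the subsequence with $k(n)=k$ shows that $T_kv^*=v^*$. The proof of Theorem 4.2 uses no other properties of Algorithm 1. □

For continuous mappings, uniform convexity can be weakened if we allow an exhaustive search. For $w\in C$, define finite sets by $E_0(w)=\{w\}$ and

$$E_{k+1}(w)=T(E_k(w))\cup S(E_k(w))\cup\{(a+b)/2:a,b\in E_k(w)\}.$$

For $n\ge1$, consider the scheme

$$
\begin{cases}
r_n=t_nx_0+(1-t_n)x_{n-1},\\
G_n=\{u\in C:\max\{\|Ty-u\|,\|Sy-u\|\}\le\|y-u\|+\varepsilon_n\ \text{ for all }y\in E_n(x_0)\},\\
x_n\in E_k(r_n)\cap G_n,\quad\text{with the least }k\text{ for which this set is nonempty}.
\end{cases}\tag{19}
$$

The sets $E_k$ grow very quickly, so this scheme is of theoretical interest only.

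**Theorem 4.3** *Let $C$ be a nonempty closed convex subset of a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Let $T,S:C\to C$ be continuous and quasi-nonexpansive with $F\ne\emptyset$, and assume (4). Then $Q_F$ exists, and for every $x_0\in C$ the scheme (19) is well defined and converges in norm to $Q_Fx_0$.*

*Proof* Let $K(w)$ be the closure of the increasing union $\bigcup_kE_k(w)$. By continuity, it is the smallest closed convex set that contains $w$ and is invariant under $T$ and $S$. In particular, $y\preceq w$ for all $y\in K(w)$.

Fix $p\in F$. The set $K(w)$ has a unique point nearest to $p$, and quasi-nonexpansiveness forces both mappings to fix it. Hence $K(w)\cap F\ne\emptyset$, and (7) holds. The set $G_n$ contains every point of $C$ within $\varepsilon_n/2$ of a point of $F$, so it meets some $E_k(r_n)$. Thus (19) is well defined, and $x_n\preceq r_n\preceq x_0$.

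The definition of $G_n$, density and continuity give

$$\limsup_{n\to\infty}\bigl(\|Ty-x_n\|-\|y-x_n\|\bigr)\le0\qquad(y\in K(x_0)),$$

and likewise for $S$. So, for each $w\in K(x_0)$, the closed convex set

$$\Bigl\{y\in K(x_0):\limsup_{n\to\infty}\bigl(\|y-x_n\|-\|w-x_n\|\bigr)\le0\Bigr\}$$

is invariant under both mappings. It contains $w$, and therefore contains $K(w)$.

Now choose sequences as in (9) with $u_i\in K(w_i)\cap F$ for $i\ge1$. They lie in $K(x_0)$, so (10) holds with $a_n=x_n$. For $q=Q_Fx_0$, Lemma 3.4(c) gives $\limsup_n\langle x_0-q,J(x_n-q)\rangle\le0$. Since $r_n-x_{n-1}\to0$, Lemma 3.2(ii) gives the same inequality with $r_n$ in place of $x_n$. Finally, (6) and Lemma 3.3 yield $x_n\to q$. □

## 5 Examples

The first example shows that Algorithm 4 cannot replace Algorithm 2, even when $I-T$ is *demiclosed at zero*. This means that $a_k\rightharpoonup a$ and $a_k-Ta_k\to0$ imply $Ta=a$. The example uses an asymmetric weakly null sequence, as in Opial's example [16].

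**Example 5.1** *Let $C=X=L^4[0,1]$ and let $x_0$ be the constant function $4$. There is $t^*>0$ with the following property. For every $\{t_n\}\subset(0,t^*]$ with $\sum t_n=\infty$, there are a starting point $h_0$ and a continuous quasi-nonexpansive mapping $T$, with $\operatorname{Fix}(T)=\{0\}$ and $I-T$ demiclosed at zero, for which Algorithm 4 does not converge in norm.*

*Proof* Take independent random variables $U,\xi_0,\xi_1,\dots$ on $[0,1]$. Let $U$ be uniform on $[0,1)$, and let each $\xi_k$ equal $2$ with probability $1/3$ and $-1$ with probability $2/3$. Then $\mathbb E\xi_0=0$, $\mathbb E\xi_0^3=2$ and $\mathbb E\xi_0^4=6$. The function

$$\psi(t)=\mathbb E\Bigl(\xi_0-\frac{2t}{1-t}(4-\xi_0)\Bigr)^4$$

has $\psi(0)=6$ and $\psi'(0)=-16$. Choose $t^*\in(0,1/2]$ such that $\psi(t)\le6-2t$ on $[0,t^*]$. For $n\ge0$, put

$$\theta_n=14^{-4}\sum_{i=1}^nt_i,\qquad h_n=\xi_{\lfloor\theta_n+U\rfloor},\qquad b_n=\frac{2(h_{n+1}-t_{n+1}x_0)}{1-t_{n+1}}-h_n.$$

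The functions $h_n$ are distinct and have the distribution of $\xi_0$. If $|\theta_n-\theta_k|\ge1$, then $h_n$ and $h_k$ are orthogonal in $L^2$. Since $\theta_n\to\infty$, the sequence $\{h_n\}$ is weakly null in $L^2$, and by boundedness also in $L^4$. Its norm is constant and nonzero, so it has no cluster point in norm.

We have $|b_n|\le14$. Outside a set of measure at most $14^{-4}t_{n+1}$ we have $h_{n+1}=h_n$, and there

$$b_n=h_n-\frac{2t_{n+1}}{1-t_{n+1}}(4-h_n).$$

Therefore $\|b_n\|^4\le\psi(t_{n+1})+t_{n+1}<6=\|h_n\|^4$.

Choose pairwise disjoint closed balls $B_n$ with centers $h_n$ and radii $\rho_n\to0$, where $0<\rho_n<\|h_n\|-\|b_n\|$. This family is locally finite. Define

$$Tx=\Bigl(1-\frac{\|x-h_n\|}{\rho_n}\Bigr)b_n\quad(x\in B_n),\qquad Tx=0\quad\Bigl(x\notin\bigcup_nB_n\Bigr).$$

Then $T$ is continuous, $T0=0$, and $\|Tx\|<\|x\|$ for $x\ne0$. So $T$ is quasi-nonexpansive and $\operatorname{Fix}(T)=\{0\}$. Since $Th_n=b_n$, Algorithm 4 generates the sequence $\{h_n\}$, which does not converge in norm.

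To check demiclosedness, let $a_k\rightharpoonup a$ and $a_k-Ta_k\to0$. On $B_n$ we have $\|x-Tx\|\ge\|h_n\|-\rho_n-\|b_n\|>0$, so each ball contains $a_k$ for only finitely many $k$. If infinitely many $a_k$ lie outside all the balls, that subsequence tends to $0$ in norm. Otherwise $a_k\in B_{n_k}$ for large $k$, with $n_k\to\infty$, and then $a_k\rightharpoonup0$. In either case $a=0$. □

The second example shows that strict convexity cannot be omitted from Theorem 4.3, whichever deterministic algorithm is used. By a *deterministic method* we mean a rule that, at each step, selects a point of $C$, learns the values of $T$ and $S$ there, and outputs a point. Its choices depend only on $X$, $C$, $x_0$ and the values learned so far. Finitely many evaluations per step are covered by repeating outputs. The proof is a resisting oracle argument in the sense of Nemirovsky and Yudin [23].

**Example 5.2** *There is a bounded closed convex subset $C$ of a uniformly smooth space isomorphic to $\ell^2$ with the following property. For every deterministic method there are nonexpansive mappings $T,S:C\to C$ with $F\ne\emptyset$ for which the outputs do not converge, even weakly, to a point of $F$.*

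*Proof* Fix $\kappa>0$. Give $X=\ell^2\times\mathbb R$ the norm whose unit ball is the sum of the Hilbert unit ball and the segment $\{0\}\times[-\kappa,\kappa]$. The dual norm is $\|(f,s)\|_2+\kappa|s|$. It is the sum of a uniformly convex norm and a continuous seminorm, so it is uniformly convex, and $X$ is uniformly smooth. Also $\|(x,t)\|\ge\|x\|_2$, with equality when $|t|\le\kappa\|x\|_2$.

Let $B$ be the closed unit ball of $\ell^2$ and $C=B\times[0,\kappa]$. For every 1-Lipschitz function $h:B\to[0,1]$, the mappings

$$T(x,t)=(x,\kappa h(x)),\qquad S(x,t)=(x,0)$$

are nonexpansive, and $F=h^{-1}(0)\times\{0\}$. We use functions of the form

$$h(x)=\min\Bigl\{1,\ \sqrt{\|x-c_+\|_2^2+d_+^2},\ \sqrt{\|x-c_-\|_2^2+d_-^2}\Bigr\}.$$

Fix a unit vector $e\in\ell^2$. Initially let $c_\pm=\pm e/2$ and $d_\pm=1/2$, and call the sign $\omega=+$ active.

At each step, answer the method with the current $h$. Then choose a unit vector $f$ orthogonal to $e$, to $c_\pm$, and to the first components of all points queried so far. Replace

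$$(c_\omega,d_\omega)\quad\text{by}\quad\Bigl(c_\omega+\frac{\sqrt3}2d_\omega f,\ \frac{d_\omega}2\Bigr).$$

This preserves all earlier answers and the identities $\langle c_\pm,e\rangle=\pm1/2$ and $\|c_\pm\|_2^2+d_\pm^2=1/2$. Finally, reverse the active sign if the output $(x,t)$ of this step satisfies $\omega\langle x,e\rangle>1/4$.

For each sign the changes decrease geometrically, so the parameters converge. The limiting function $h$ is 1-Lipschitz and reproduces every answer. Its zeros are exactly the limiting centers of those signs that are active infinitely often. In particular, $F\ne\emptyset$.

Suppose that the active sign is eventually a constant $\omega$. Then $F$ consists of one point, at which $\omega\langle x,e\rangle=1/2$, whereas all late outputs satisfy $\omega\langle x,e\rangle\le1/4$. If instead the sign changes infinitely often, the outputs satisfy each of $\langle x,e\rangle>1/4$ and $\langle x,e\rangle<-1/4$ infinitely often. In neither case do they converge weakly to a point of $F$. □

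## 6 Conclusions

With the projection in (1) replaced by averaging and membership tests, the conclusion of Dong, He and Cho extends to fixed-point closed quasi-nonexpansive mappings with a common fixed point in uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm. The limit is given by the sunny nonexpansive retraction onto the common fixed point set. In an arbitrary uniformly convex space, Algorithm 1 still converges in norm to some common fixed point, with an explicit bound on its oscillations. We have not estimated the rate of Algorithm 2 or tested it numerically.
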